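# Mislearning without Recall: Error Exponents and the Optimal Network

Claude

*Autonomous unpublished manuscript*

*Abstract*—Rahimian and Jadbabaie showed that Bayesian agents without recall fail to learn almost surely on every strongly connected network other than a directed circle. We determine how likely this failure is and which networks make it least likely. For every such network we give an explicit exponent $J$ such that the failure probability is at least $c\,e^{-J}/(1+J)$ and at most $d(m-1)e^{-J}$. Here $d$ is the period of the network, $m$ is the number of states, and $c>0$ does not depend on the network or its size. We bound $J$ in terms of the spectral radius and show that the bound is sharp. Our main result is that, for $n\ge10$ agents with arbitrary finite, full-support signal structures, $J$ is maximized only by a Wielandt network: a directed circle with one extra link that skips one agent. For identical agents and large $n$, this network uniquely minimizes the failure probability itself. The minimum is $\exp(-c^*n^2+O(n))$, with an explicit constant $c^*$.

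## I. INTRODUCTION & BACKGROUND

People who exchange opinions rarely know where their friends' opinions came from. One observation can reach a person along several routes and be counted once for each. Early evidence then acquires more weight than it deserves, and a group can become certain of a falsehood even though accurate data keep arriving.

The Bayesian without Recall (BWR) model of Rahimian and Jadbabaie [1] isolates this effect. Agents receive a stream of private signals and treat each neighbor's current belief as if it came from a single private observation. The main theorem of [1] says that on a strongly connected network no agent learns the truth almost surely unless the adjacency matrix has spectral radius $\rho=1$, that is, unless the network is a directed circle. Molavi, Tahbaz-Salehi and Jadbabaie [2] obtain a conclusion of this kind for a broad class of rules with imperfect recall: group-polarizing rules mislearn with positive probability. These statements do not distinguish a network that fails half of the time from one that almost never fails.

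More is known in neighboring models. When each agent receives only one signal, beliefs concentrate on the maximizers of a likelihood weighted by eigenvector centrality [3], [4]. Dasaratha and He [5] compute mislearning probabilities for naive agents who act once, in sequence, and have Gaussian signals. They find that denser networks do worse. In adaptive social learning, where agents average beliefs and deliberately discount the past, Bordignon, Matta and Sayed [6] derive an error exponent for a fixed network as the step size vanishes. Hu, Bordignon, Vlaski and Sayed [7] optimize that exponent over the centralities.

In [6], [7] the discount rate and the centralities are separate parameters. In the BWR model the graph determines both, and they cannot be adjusted independently. To our knowledge, neither uniform estimates of the failure probability nor the optimal network have been obtained for this model.

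### A. Motivation & Contributions

Since failure is possible on all networks but one, it is the probability of failure that separates good networks from bad ones. We strengthen [1, Theorem 1] in three ways.

1. On every strongly connected network with $\rho>1$, we give upper and lower bounds on the failure probability that have the same explicit exponent (Theorem 1). No limit is taken, and the agents may have different signal structures.
2. We find the sharp bound that $\rho$ imposes on this exponent (Theorem 2). In particular, the exponent is at most $\rho/(\rho-1)$ times the per-round learning rate of a centralized Bayesian observer.
3. We identify the topology that maximizes the exponent (Theorem 3). It is the same for all signal structures. For identical agents we obtain the best possible lower bound on the failure probability in terms of $n$, including the leading constant in its exponent (Corollary 1).

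The optimal topology is the Wielandt digraph. It is known to have the smallest spectral radius after the circle [8], [9], but that fact does not settle our problem. Its centralities differ by a factor of almost two, which wastes information. Moreover, the values of $\log\rho$ for its closest competitors exceed its own by a relative amount of only order $1/n$. The main work is to show that no improvement in the centralities can pay for a larger spectral radius.

### B. Brief Overview & Organization of Paper

Section II describes the model. Section III estimates the failure probability on a given network, and Section IV optimizes over networks. Section V concludes. We outline the arguments in the text and give complete proofs in Appendices A to D.

## II. THE BWR MODEL OF BELIEF EXCHANGE

### A. Signals and Environment

The agents $[n]=\{1,\dots,n\}$, $n\ge2$, interact on a strongly connected digraph $\mathcal G=([n],\mathcal E)$. Self-loops are allowed. We write $j\to i$, or $j\in\mathcal N(i)$, if agent $i$ observes agent $j$. The adjacency matrix has $[A]_{ij}=1$ in this case and $[A]_{ij}=0$ otherwise. Let $\rho$ be its spectral radius. The centralities $\alpha_j>0$ are determined up to scale by

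$$\rho\,\alpha_j=\sum_{i:\,j\to i}\alpha_i,\qquad j\in[n].\tag{1}$$

The period $d$ of $\mathcal G$ is the greatest common divisor of its cycle lengths. We call a strongly connected network *redundant* if $\rho>1$, or equivalently if it is not a directed circle.

The state space $\Theta$ has $m\ge2$ elements. We write $\theta$ for the true state and $\check\theta$ for a false one. At each time $t\ge0$, agent $i$ observes a signal $\mathbf s_{i,t}$ from a finite set, with law $\ell_i(\cdot|\theta)$. Signals are independent across agents and times. As in [1], the log-likelihood ratios

$$\boldsymbol\lambda_{i,t}(\check\theta):=\log\frac{\ell_i(\mathbf s_{i,t}|\check\theta)}{\ell_i(\mathbf s_{i,t}|\theta)}$$

are real valued. Specifically, we assume that all likelihoods are at least some $\delta>0$.

We also assume *global identifiability*: for each $\check\theta\ne\theta$, some agent has $\ell_i(\cdot|\check\theta)\neq\ell_i(\cdot|\theta)$. Without it, learning fails with probability one.

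### B. Beliefs and Memoryless Updates

Agent $i$ has a full-support prior $\nu_i$ and starts from $\boldsymbol\mu_{i,0}(\hat\theta)\propto\nu_i(\hat\theta)\ell_i(\mathbf s_{i,0}|\hat\theta)$. She then follows the BWR rule

$$\boldsymbol\mu_{i,t}(\hat\theta)\propto\nu_i(\hat\theta)\,\ell_i(\mathbf s_{i,t}|\hat\theta)\prod_{j\in\mathcal N(i)}\frac{\boldsymbol\mu_{j,t-1}(\hat\theta)}{\nu_j(\hat\theta)},\qquad\hat\theta\in\Theta.\tag{2}$$

As in the proof of [1, Theorem 1], the rule is applied with a fresh signal at every $t\ge1$.

**Definition 1** (Failure and Mislearning). *Agent $i$ learns if $\boldsymbol\mu_{i,t}(\theta)\to1$, and mislearns if $\liminf_t\boldsymbol\mu_{i,t}(\theta)=0$. Let $p(\mathcal G)$ be the probability that some agent does not learn, and $q(\mathcal G)$ the probability that all agents mislearn.*

The probability that any given agent does not learn lies between $q(\mathcal G)$ and $p(\mathcal G)$. The main theorem of [1] asserts that this probability is positive when $\mathcal G$ is redundant.

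### C. Measures of Information

The following quantities depend on a false state $\check\theta$, which we usually omit from the notation. For $x\ge0$, let

$$k_j(x):=-\log\mathbb E\,e^{x\boldsymbol\lambda_{j,0}},\qquad H_j(x):=\int_0^x\frac{k_j(v)}{v}\,dv,\qquad I_j:=H_j(1).$$

Integrals of this form also appear in [6], [7].

The function $k_j$ is smooth and concave, with $k_j(0)=k_j(1)=0$. It is therefore nonnegative on $[0,1]$ and nonpositive on $[1,\infty)$, and $k_j(v)/v$ is nonincreasing. It follows that $H_j$ is concave with maximum $I_j$, that $H_j(x)\ge xI_j$ on $[0,1]$, and that

$$0\le I_j\le k_j'(0)=D_{KL}\big(\ell_j(\cdot|\theta)\,\|\,\ell_j(\cdot|\check\theta)\big)\le\log(1/\delta).$$

If agent $j$ distinguishes $\check\theta$ from $\theta$, then $k_j$ is strictly concave and $I_j>0$. Thus

$$\Gamma:=\min_{\check\theta\ne\theta}\sum_{j=1}^nI_j(\check\theta)$$

is positive. It is at most the centralized learning rate $R_n=\min_{\check\theta\neq\theta}\sum_jk_j'(0)$ of [1].

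Finally, for $\rho>1$ define

$$F_j(x;\rho):=\sum_{t\ge0}k_j(x\rho^{-t}),\qquad K_j(\rho):=\max_{x\ge0}F_j(x;\rho).$$

Terms with $x\rho^{-t}>1$ are nonpositive and can be dropped, so the maximum is attained in $[0,1]$.

## III. THE PROBABILITY OF MISLEARNING

### A. The Error Exponent of a Network

Choose labels $\sigma(j)\in\mathbb Z_d$ such that $\sigma(i)=\sigma(j)+1$ whenever $j\to i$. For $r\in\mathbb Z_d$, let $t_{j,r}\in\{0,\dots,d-1\}$ be congruent to $\sigma(j)-r$. The *error exponent* of a redundant network is

$$J(\mathcal G):=\min_{\check\theta\ne\theta}\ \min_{r\in\mathbb Z_d}\ \sup_{u\ge0}\ \sum_{j=1}^nF_j\big(u\alpha_j\rho^{-t_{j,r}};\rho^d\big).\tag{3}$$

For an aperiodic network ($d=1$) this is $\min_{\check\theta}\sup_u\sum_jF_j(u\alpha_j;\rho)$. Each supremum is a concave maximization in one variable.

**Theorem 1** (Probability of Mislearning when $\rho>1$). *There is a constant $c_\delta>0$, depending only on $\delta$, such that for every redundant network $\mathcal G$ the exponent $J=J(\mathcal G)$ is positive and finite, and*

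$$\frac{c_\delta\,e^{-J}}{1+J}\ \le\ q(\mathcal G)\ \le\ p(\mathcal G)\ \le\ d\,(m-1)\,e^{-J}.$$

**Proof outline:** After division by $\rho^t$, the log-belief ratios converge along each residue class of times modulo $d$. The limits are sums of independent log-likelihood ratios, weighted by centrality as in [3], [4] and discounted geometrically in time. Their signs decide the outcome. Chernoff's bound gives the upper estimate, and a reverse bound that is uniform in the weights gives the lower one. See Appendix A. □

**Remark 1** (Priors play no role). *The priors cancel in the recursion for the log-belief ratios. This differs from formula (14) of [1], in which they are amplified. Iterating recursion (31) of [1] from its stated initial condition gives a constant prior term, in agreement with our calculation.*

### B. The Cost of a Large Spectral Radius

**Lemma 1** (Geometric Sums). *For every agent $j$, all $x\ge0$ and all $\rho>1$,*

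$$\frac{H_j(\rho x)}{\rho-1}\le F_j(x;\rho)\le\frac{\rho\,H_j(x)}{\rho-1}.$$

**Theorem 2** (Sharp Spectral Bound). *Every redundant network satisfies*

$$J(\mathcal G)\le\min_{\check\theta\ne\theta}\sum_{j=1}^nK_j(\rho)\qquad\text{and}\qquad J(\mathcal G)\le\frac{\rho^d}{\rho^d-1}\,\Gamma\le\frac{\rho}{\rho-1}\,R_n.\tag{4}$$

*The first bound is sharp in the following sense. Suppose that all agents share a fixed signal structure. For every $\rho$ in a dense subset of $(1,\infty)$ and all large $n$, there is a network $\mathcal G_n$ on $n$ agents, with spectral radius exactly $\rho$, for which*

$$J(\mathcal G_n)=n\min_{\check\theta\ne\theta}K_1(\rho)-O(1).$$

Both statements are proved in Appendix B.

**Remark 2** (Reciprocal links). *If all links are reciprocal and $n\ge3$, then $\rho$ is at least the average degree, which is at least $2(n-1)/n$. Hence $J\le2\Gamma(n-1)/(n-2)$. We show next that directed networks can reach an exponent of order $n\Gamma$.*

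## IV. THE OPTIMAL NETWORK

A *Wielandt network* is any relabeling of the digraph with edges

$$1\to2\to\cdots\to n,\qquad n\to1,\qquad n\to2.\tag{5}$$

Its cycles have lengths $n$ and $n-1$, so it is aperiodic. Let $\omega>1$ be the positive root of $\omega^n=1+\omega$. Substitution in (1) shows that (5) has spectral radius $\omega$ and centralities $\omega^{j-n}$.

Given a redundant network $\mathcal G$, number its agents so that $\alpha_1\le\dots\le\alpha_n$, breaking ties arbitrarily. Let $\mathcal W_{\mathcal G}$ be the network (5) in this numbering. Each agent keeps her signal structure. This rewiring requires no knowledge of the signal structures or of the true state.

**Theorem 3** (Wielandt Networks Are Optimal). *Let $n\ge10$. Every Wielandt network $\mathcal W$ satisfies*

$$\tfrac23\,n\Gamma\le J(\mathcal W)\le\tfrac85\,n\Gamma.\tag{6}$$

*Every redundant network $\mathcal G$ that is not a Wielandt network satisfies*

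$$J(\mathcal W_{\mathcal G})\ge\Big(1+\frac1{50n}\Big)J(\mathcal G)\tag{7}$$

*and*

$$p(\mathcal W_{\mathcal G})\le C\,n^2e^{-\Gamma/80}\,q(\mathcal G),\tag{8}$$

*where $C$ depends only on $\delta$ and $m$.*

Thus only Wielandt networks maximize $J$. By (8), only Wielandt networks minimize $p$ or $q$ among redundant networks once $\Gamma\ge C'\log n$, for a suitable $C'=C'(\delta,m)$.

The proof rests on two lemmas. The first describes how the weight of a single agent may change when the spectral radius is lowered.

**Lemma 2** (Contraction of Weights). *Let $1<\rho'\le\rho\le6/5$ and $\gamma=\log\rho'/\log\rho$. For every agent $j$, all $x>0$ and all $b\in[0,0.82]$,*

$$F_j\big(x^\gamma e^{-(1-\gamma)b};\rho'\big)\ge\gamma^{-1/20}F_j(x;\rho).$$

The second says that the rewiring changes every agent's weight in just this way.

**Lemma 3** (Comparison of Centralities). *Let $n\ge10$, and let $\mathcal G$ be a redundant network that is not a Wielandt network. Suppose that $\rho^d<6/5$ and $\alpha_1\le\dots\le\alpha_n$, and put $\gamma=\log\omega/\log\rho$. Then $1/\gamma\ge1+1/(2n)$, and there are $b_1,\dots,b_n\in[0,0.82]$ such that*

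$$\omega^{j-n}=(\alpha_j/\alpha_n)^\gamma\,e^{-(1-\gamma)b_j},\qquad j\in[n].\tag{9}$$

**Proof outline for Theorem 3:** If $\rho^d\ge6/5$, Theorem 2 already rules out $\mathcal G$. Otherwise, the two lemmas compare the sums in (3) for $\mathcal G$ and $\mathcal W_{\mathcal G}$ one agent at a time. This is why no relation between the agents' signal structures is needed. Theorem 1 then turns the gap between exponents into a gap between probabilities. The lemmas are proved in Appendix C. The theorem and the following corollary are proved in Appendix D. □

**Corollary 1** (The Smallest Failure Probability). *Suppose that all agents share a fixed signal structure, and write $H=H_1$ and $I=\min_{\check\theta\neq\theta}I_1(\check\theta)$. For all large $n$, the Wielandt network is the unique minimizer of $p$ among redundant networks on $n$ agents, up to relabeling. Moreover,*

$$\min_{\mathcal G}p(\mathcal G)=\exp\big(-c^*n^2+O(n)\big),\qquad c^*=\frac1{(\log2)^2}\min_{\check\theta\ne\theta}\ \max_{a>0}\int_a^{2a}\frac{H(v)}{v}\,dv.$$

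*The same statements hold for $q$, and $I/(2(\log 2)^2)\le c^*\le I/\log2$.*

**Example 1** (Three networks of identical agents). *The complete network with self-loops has equal centralities and $\rho=n$. Its exponent is $n\min_{\check\theta}K_1(n)$, which is of order $n$. The undirected ring of odd length has exponent $n\min_{\check\theta}K_1(2)$, also of order $n$. The Wielandt network has only $n+1$ links, and its exponent is $c^*n^2+O(n)$.*

## V. CONCLUSIONS

The impossibility of almost sure learning without recall has a sharp quantitative form. The failure probability is governed by an explicit exponent, which a bounded-away-from-one spectral radius limits to the order of one round of pooled information. Among networks that have any redundancy, the best is a circle with one short bypass, whatever the signal structures.

We have not treated the extremal problem for $n<10$. For agents with different signal structures, our results determine the optimal topology but not the best order of the agents around it.

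## APPENDIX A
## PROOF OF THEOREM 1: PROBABILITY OF MISLEARNING

We need a reverse Chernoff bound whose constant does not depend on the sizes of the summands. Reverse bounds are a well-studied subject; see [10], [11]. We prove the version we need using Cramér's change of measure and the Efron–Stein inequality [12, Theorem 3.1]. The latter states that a square-integrable function $f$ of finitely many independent random elements satisfies

$$\operatorname{Var}f\le\tfrac12\sum_B\mathbb E(f-f^B)^2,$$

where $f^B$ is obtained by replacing the element indexed by $B$ with an independent copy.

**Lemma 4** (Reverse Chernoff Bound). *Let $X_1,X_2,\dots$ be independent random variables, each taking every one of its values with probability at least $\delta$. Suppose that $\sum_i\|X_i\|_\infty<\infty$ and that $Z=\sum_iX_i$ satisfies $\mathbb P(Z>0)>0$. Then $J_Z:=\sup_{u\ge0}(-\log\mathbb Ee^{uZ})$ is finite, and*

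$$\frac{c_\delta\,e^{-J_Z}}{1+J_Z}\le\mathbb P(Z>0)\le\mathbb P(Z\ge0)\le e^{-J_Z}.$$

*Proof.* Markov's inequality gives the upper bound, and hence $J_Z<\infty$. For the lower bound we may assume that $\mathbb P(Z>0)<1/2$.

Let $M(u)=\mathbb Ee^{uZ}$ and $d\mathbb Q_u/d\mathbb P=e^{uZ}/M(u)$. The probability $\mathbb Q_u(Z\le0)$ is continuous in $u$ and is at most $1/M(u)$, which tends to zero as $u\to\infty$. Fix $u>0$ such that $\mathbb Q:=\mathbb Q_u$ has $\mathbb Q(Z>0)=1/2$. Under $\mathbb Q$ the $X_i$ are independent, with densities

$$L_i=e^{uX_i}/\mathbb Ee^{uX_i}\in(0,1/\delta]$$

relative to their original laws.

Let $\varphi(x)=x\log x-x+1$ and $\kappa_i=\mathbb E\varphi(L_i)=\mathbb E_{\mathbb Q}\log L_i$. On $[0,1/\delta]$, the function $\varphi$ is continuous and is positive except for a double zero at $1$. Hence there is $C_0=C_0(\delta)$ such that on this interval

$$\varphi(x)\le C_0,\qquad x\log^2x\le C_0\varphi(x),\qquad x^3-3x+2\le C_0\varphi(x).$$

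Taking expectations gives

$$\kappa_i\le C_0,\qquad\operatorname{Var}_{\mathbb Q}(uX_i)\le C_0\kappa_i,\qquad\mathbb E_{\mathbb Q}L_i^2\le1+C_0\kappa_i.\tag{10}$$

Put $\kappa=\sum_i\kappa_i=\mathbb E_{\mathbb Q}[uZ]-\log M(u)$. Zero is a median of $uZ$ under $\mathbb Q$, and a median is within one standard deviation of the mean. Therefore $\kappa\le\sqrt{C_0\kappa}+J_Z$, which gives $\kappa\le2J_Z+C_0$.

Split the indices into consecutive blocks, closing a block as soon as its $\kappa_i$ sum to at least one. This yields $N\le1+\kappa$ blocks, the last of them infinite. Each block has sum at most $1+C_0$. For a block $B$, let $L_B=\prod_{i\in B}L_i$. Then $\mathbb E_{\mathbb Q}L_B^{-1}=1$, and (10) gives

$$\mathbb E_{\mathbb Q}L_B^2\le V:=e^{C_0(1+C_0)}.$$

So $T=\sum_BL_B$ has mean and variance at most $NV$ under $\mathbb Q$.

Let $Z^B$ be obtained from $Z$ by resampling block $B$ under $\mathbb Q$. Given $X=(X_i)_i$, Markov's inequality yields

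$$\mathbb Q(Z^B\le0\mid X)\le\mathbb E_{\mathbb Q}[e^{-uZ^B}\mid X]=e^{-uZ}L_B.$$

Write $Y=\mathbb E_{\mathbb Q}[e^{-uZ}\mathbb 1_{Z>0}]$. The Efron–Stein inequality for $\mathbb 1_{Z>0}$, with the exchangeability of $Z$ and $Z^B$, gives

$$\frac14\le\sum_B\mathbb Q(Z>0,\ Z^B\le0)\le\mathbb E_{\mathbb Q}[Te^{-uZ}\mathbb 1_{Z>0}]\le3NVY+\mathbb E_{\mathbb Q}(T-3NV)_+.$$

Apply $(y-a)_+\le y^2/(4a)$ with $y=T-\mathbb E_{\mathbb Q}T$ and $a=2NV$. This bounds the last term by $1/8$, so $Y\ge1/(24NV)$. Finally,

$$\mathbb P(Z>0)=M(u)\,Y\ge\frac{e^{-J_Z}}{24V(1+C_0+2J_Z)}.\qquad\square$$

*Proof of Theorem 1.* Fix $\check\theta$ and let

$$\boldsymbol\psi_{i,t}=\log\frac{\boldsymbol\mu_{i,t}(\check\theta)}{\boldsymbol\mu_{i,t}(\theta)}-\log\frac{\nu_i(\check\theta)}{\nu_i(\theta)}.$$

Then $\boldsymbol\psi_{i,0}=\boldsymbol\lambda_{i,0}$, and (2) becomes $\boldsymbol\psi_{i,t}=\boldsymbol\lambda_{i,t}+\sum_j[A]_{ij}\boldsymbol\psi_{j,t-1}$. Hence

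$$\boldsymbol\psi_{i,T}=\sum_{t=0}^T\sum_{j=1}^n[A^{T-t}]_{ij}\,\boldsymbol\lambda_{j,t}.$$

Let $v$ be the positive right eigenvector of $A$ with $\sum_j\alpha_jv_j=1$. The entry $[A^\tau]_{ij}$ vanishes unless $\tau\equiv\sigma(i)-\sigma(j)\pmod d$. Along such $\tau$,

$$\rho^{-\tau}[A^\tau]_{ij}\to d\,v_i\alpha_j.$$

This is the convergence theorem for periodic Markov chains [13, Section 1.8], applied to the stochastic matrix with entries $[A]_{ij}v_j/(\rho v_i)$. The $\boldsymbol\lambda_{j,t}$ are bounded. Dominated convergence therefore gives, as $T\to\infty$ along $T\equiv\sigma(i)-r$,

$$\rho^{-T}\boldsymbol\psi_{i,T}\to d\,v_i\mathbf Z_r,\qquad\mathbf Z_r:=\sum_{j=1}^n\ \sum_{t\ge0,\ t\equiv t_{j,r}}\alpha_j\rho^{-t}\boldsymbol\lambda_{j,t}.$$

If $\mathbf Z_r(\check\theta)>0$ for some $r$ and $\check\theta$, then every agent mislearns. If all $\mathbf Z_r(\check\theta)$ are negative, then every agent learns. Thus

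$$\max_{r,\check\theta}\mathbb P(\mathbf Z_r(\check\theta)>0)\le q(\mathcal G)\le p(\mathcal G)\le\sum_{r,\check\theta}\mathbb P(\mathbf Z_r(\check\theta)\ge0).\tag{11}$$

Since $\mathbb Ee^{\boldsymbol\lambda_{j,t}}=1$, the largest value of $\boldsymbol\lambda_{j,t}$ is nonnegative. By identifiability it is positive for some $j$, and every agent appears in every $\mathbf Z_r$. Suppose that all $\boldsymbol\lambda_{j,t}$ with $t\le T$ take their largest values, where $T\ge d$. Their contribution to $\mathbf Z_r$ is then bounded below by a positive constant independent of $T$, while the remainder is $O(\rho^{-T})$. So $\mathbb P(\mathbf Z_r>0)>0$.

By independence,

$$\Psi_r(u):=-\log\mathbb Ee^{u\mathbf Z_r}=\sum_jF_j(u\alpha_j\rho^{-t_{j,r}};\rho^d).\tag{12}$$

We have $\Psi_r'(0)=-\mathbb E\mathbf Z_r>0$, so $J>0$. The theorem follows by applying Lemma 4 to each term in (11). □

## APPENDIX B
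## PROOFS OF LEMMA 1 AND THEOREM 2: THE SPECTRAL BOUND

*Proof of Lemma 1.* Let $x>0$ and $x_t=x\rho^{-t}$. Since $k_j(v)/v$ is nonincreasing,

$$\int_{x_t}^{\rho x_t}\frac{k_j(v)}v\,dv\le(\rho-1)\,k_j(x_t),\qquad\Big(1-\frac1\rho\Big)k_j(x_t)\le\int_{x_t/\rho}^{x_t}\frac{k_j(v)}v\,dv.$$

Sum over $t\ge0$. The case $x=0$ is trivial. □

*Proof of Theorem 2.* Maximizing each summand of (3) separately gives $J\le\min_{\check\theta}\sum_jK_j(\rho^d)$. For $x\le1$, the series $F_j(x;\rho^d)$ is a subseries of the nonnegative series $F_j(x;\rho)$. Hence $K_j(\rho^d)\le K_j(\rho)$. Lemma 1 gives $K_j(\rho^d)\le I_j\rho^d/(\rho^d-1)$. This proves (4).

For sharpness, let $f$ and $h$ be positive integers, and let $\rho>1$ solve

$$(\rho-1)\rho^h=f.$$

These roots are dense in $(1,\infty)$. Indeed, for $1<a<b$, the interval $\big((a-1)a^h,(b-1)b^h\big)$ contains an integer when $h$ is large.

For $n\ge h+f+2$, arrange $n-h$ agents in a directed circle. Arrange the others in a path $z_h\to\cdots\to z_1$. Add an edge from every agent of the circle to $z_h$, and edges from $z_1$ to $f$ agents of the circle. The resulting network $\mathcal G_n$ is strongly connected. It has cycles of lengths $h+1$ and $h+2$, so it is aperiodic.

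The positive vector equal to $1$ on the circle and to $f\rho^{-i}$ at $z_i$ satisfies (1). Hence $\rho$ is the spectral radius and this vector gives the centralities. For each $\check\theta$, choose $u$ in (3) to maximize $F_1(u;\rho)$. The sum in (3) is then

$$(n-h)K_1(\rho)+\sum_{i=1}^hF_1(uf\rho^{-i};\rho)=nK_1(\rho)-O(1).$$

Together with (4), this proves the claim. □

## APPENDIX C
## PROOFS OF LEMMAS 2 AND 3: WEIGHTS AND CENTRALITIES

*Proof of Lemma 2.* Write $k=k_j$. For $0\le\tau\le\log(1/\gamma)$, define $x_t=x_t(\tau)$ by

$$\log x_t+b=e^{-\tau}(\log x-t\log\rho+b),\qquad t\ge0,$$

and put $\Phi(\tau)=\sum_tk(x_t)$. At the two endpoints, $\Phi$ equals $F_j(x;\rho)$ and $F_j(x^\gamma e^{-(1-\gamma)b};\rho')$. It suffices to show that $\Phi'\ge\Phi/20$, since $e^{-\tau/20}\Phi(\tau)$ is then nondecreasing.

The $x_t$ decay geometrically, uniformly in $\tau$, so we may differentiate term by term:

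$$\Phi'(\tau)=\sum_{t\ge0}(a_t-b)\,x_tk'(x_t),\qquad a_t:=-\log x_t.\tag{13}$$

Fix $\tau$ and write $\varrho=x_t/x_{t+1}\in(1,6/5]$. If $x_t\ge1$, then $a_t-b\le0$, $k'(x_t)\le0$ and $k(x_t)\le0$. The corresponding term of (13) is therefore at least $k(x_t)/20$. We discard these terms and reindex, so that $x_0<1$.

Put $w_t=k(x_t)\ge0$ and $S=\sum_tw_t$. Concavity and $k(0)=k(1)=0$ give the following four facts:

- (a) $x_tk'(x_t)\le w_t$ for $t\ge0$.
- (b) $x_tk'(x_t)\ge(w_{t-1}-w_t)/(\varrho-1)$ for $t\ge1$.
- (c) $k'(x_0)\ge-w_0/(1-x_0)$.
- (d) $w_t\ge\varrho^{-t}w_0$, and hence $w_0\le(1-1/\varrho)S$.

The term $t=0$ of (13) is at least $-w_0$. If $k'(x_0)\ge0$, this follows from (a) and $b\le1$. If $k'(x_0)<0$, it follows from (c) and $a_0x_0\le1-x_0$.

For the other terms, use (b), summation by parts, and $a_{t+1}-a_t=\log\varrho$:

$$\sum_{t\ge1}a_tx_tk'(x_t)\ge\sum_{t\ge1}\frac{a_t(w_{t-1}-w_t)}{\varrho-1}=\frac{a_0w_0+S\log\varrho}{\varrho-1}\ge\frac{\log\varrho}{\varrho-1}\,S.$$

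By (a), we also have $\sum_{t\ge1}x_tk'(x_t)\le S-w_0$. Combining these estimates and then using (d),

$$\sum_{t\ge0}(a_t-b)x_tk'(x_t)\ge\Big(\frac{\log\varrho}{\varrho-1}-b\Big)S-(1-b)w_0\ge\Big(\frac{\log\varrho}{\varrho-1}-1+\frac{1-b}{\varrho}\Big)S.$$

Now $\log\varrho/(\varrho-1)\ge1-(\varrho-1)/2\ge0.9$, and $(1-b)/\varrho\ge0.15$. The last expression is therefore at least $S/20$. □

*Proof of Lemma 3.* Since $1.08^{10}>2.08$, we have

$$\omega<1.08\qquad\text{for all }n\ge10.\tag{14}$$

Put $\varepsilon=\log\rho$ and $\varepsilon_0=\log\omega=\gamma\varepsilon$. Define

$$\Delta_j:=(n-j)\varepsilon_0-\gamma\log\frac{\alpha_n}{\alpha_j}=\gamma\sum_{i=j}^{n-1}\Big(\varepsilon-\log\frac{\alpha_{i+1}}{\alpha_i}\Big).$$

Equation (9) says that $(1-\gamma)b_j=\Delta_j$.

By (1), centrality increases by a factor of at most $\rho$ along any edge. For each $i<n$ some edge leaves $\{1,\dots,i\}$, so $\alpha_{i+1}\le\rho\alpha_i$. Hence $0=\Delta_n\le\dots\le\Delta_1$. It remains to show that

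$$1/\gamma\ge1+\frac1{2n}\qquad\text{and}\qquad\Delta_1\le0.82\,(1-\gamma).$$

Since $\rho\alpha_n>\alpha_n=\max_j\alpha_j$, equation (1) shows that agent $n$ has at least two outgoing edges. Thus $|\mathcal E|\ge n+1$ and $\alpha_n/\alpha_1\ge2/\rho$.

*Case 1: $|\mathcal E|\ge n+2$.* We use the inequality $\rho^n\ge|\mathcal E|-n+1$, due to Ham and Song [14], and include a proof. Take a spanning tree directed away from agent $1$, and let $h_j\le n-1$ be the depth of $j$. Multiply (1) by $\rho^{-h_j-1}$ and sum over $j$. The tree edges cancel every term on the left except that of the root. This leaves

$$\alpha_1=\sum_{j\to i\text{ not in the tree}}\rho^{-h_j-1}\alpha_i\ge(|\mathcal E|-n+1)\,\rho^{-n}\alpha_1.$$

So $\rho^n\ge3$. By (14) and $2.08^3<9$,

$$\gamma\le\frac{\log(1+\omega)}{\log3}<\frac23.$$

Using $\alpha_n/\alpha_1\ge2/\rho$ and $n\varepsilon_0=\log(1+\omega)$, we obtain

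$$\Delta_1\le n\varepsilon_0-\gamma\log2=(1-\gamma)\log2+\log\frac{1+\omega}2\le(1-\gamma)(\log2+3\cdot0.04)<0.82\,(1-\gamma).$$

*Case 2: $|\mathcal E|=n+1$.* Agent $n$ has exactly two outgoing edges, to $i$ and $i'$ say, and every other agent has exactly one. The forced path from $j$ first reaches $n$ after some number $D_j\le n-1$ of steps, with $D_n=0$. By (1), $\alpha_j=\rho^{-D_j}\alpha_n$.

Every cycle passes through $n$, so there are exactly two cycles. Their lengths are $l=D_i+1$ and $l'=D_{i'}+1$, where we may assume $l'\le l\le n$. Equation (1) at agent $n$ reads

$$\rho^{-l}+\rho^{-l'}=1.$$

If $l'=l$, then $d=l$ and $\rho^d=2$, which is excluded. So $l'<l$. If $l'=n-1$, then $l=n$ and $\mathcal G$ is a Wielandt network, which is also excluded. Hence $l'\le n-2$, and $\rho^n\ge1+\rho^2$. In particular, $\rho>\omega$.

The function $g(y)=\log(1+e^y)$ is convex, with $g'\ge1/2$ on $[0,\infty)$. Since $n\varepsilon_0=g(\varepsilon_0)$,

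$$n\varepsilon\ge g(2\varepsilon)\ge g(2\varepsilon_0)\ge n\varepsilon_0+\varepsilon_0/2.$$

This gives $1/\gamma\ge1+1/(2n)$.

Finally, $l'<l$ implies $\alpha_{i'}\ge\rho\alpha_i$. Therefore $\rho\alpha_n=\alpha_i+\alpha_{i'}\ge(1+\rho)\alpha_1$. By convexity of $g$,

$$\Delta_1\le(n-1)\varepsilon_0-\gamma\big(g(\varepsilon)-\varepsilon\big)=g(\gamma\varepsilon)-\gamma g(\varepsilon)\le(1-\gamma)\log2.\qquad\square$$

## APPENDIX D
## PROOFS OF THEOREM 3 AND COROLLARY 1: THE OPTIMAL NETWORK

*Proof of (6).* Number the agents as in (5), and take $\alpha_j=\omega^{j-n}$ and $u=1$ in (3). For $j<n$, Lemma 1 and the bound $H_j(x)\ge xI_j$ on $[0,1]$ give

$$F_j(\omega^{j-n};\omega)\ge\frac{\omega^{2-n}I_j}{\omega-1}=\frac{\omega^2}{\omega^2-1}\,I_j.$$

The same bound holds for $j=n$, because $F_n(1;\omega)=F_n(1/\omega;\omega)$. Together with (4), this shows that

$$\frac{\omega^2}{\omega^2-1}\,\Gamma\le J(\mathcal W)\le\frac{\omega}{\omega-1}\,\Gamma.\tag{15}$$

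By (14), $\log2<n\log\omega<3/4$. The left coefficient in (15) is at least $1/(2\log\omega)\ge2n/3$. The right coefficient is at most $1+1/\log\omega\le1+n/\log2\le8n/5$.

*Proof of (7).* Suppose first that $\rho^d\ge6/5$. Then $J(\mathcal G)\le6\Gamma$ by (4). On the other hand, $J(\mathcal W_{\mathcal G})\ge7\Gamma$ by (15), since $\omega^2<1.08^2<7/6$. So (7) holds.

Now suppose that $\rho^d<6/5$, and fix $\check\theta$. Each function $\Psi_r$ in (12) is concave and vanishes at zero, where its derivative is positive. It tends to $-\infty$, because $\mathbb P(\mathbf Z_r>0)>0$. It therefore has a maximizer $u_r>0$.

At $u=\min_ru_r$, every $\Psi_r(u)$ is nonnegative, and one of them is at least $J(\mathcal G)$. Hence

$$\sum_jF_j(u\alpha_j;\rho)=\sum_r\Psi_r(u)\ge J(\mathcal G).$$

Take $\gamma$ and $b_j$ from Lemma 3, and put $u'=(u\alpha_n)^\gamma$. By (9),

$$(u\alpha_j)^\gamma e^{-(1-\gamma)b_j}=u'\omega^{j-n}.$$

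Apply Lemma 2 with $\rho'=\omega$ to each agent and sum:

$$\sum_jF_j(u'\omega^{j-n};\omega)\ge\gamma^{-1/20}\sum_jF_j(u\alpha_j;\rho)\ge\gamma^{-1/20}J(\mathcal G).$$

This holds for every $\check\theta$, so $J(\mathcal W_{\mathcal G})\ge\gamma^{-1/20}J(\mathcal G)$. To finish, note that

$$\gamma^{-1/20}\ge1+\frac1{20}\log\Big(1+\frac1{2n}\Big)\ge1+\frac1{20(2n+1)}\ge1+\frac1{50n}.$$

*Proof of (8).* By (6) and (7),

$$J(\mathcal W_{\mathcal G})-J(\mathcal G)\ge\frac{J(\mathcal W_{\mathcal G})}{50n+1}\ge\frac\Gamma{80},\qquad J(\mathcal G)\le2n\Gamma\le2n^2\log\frac1\delta.$$

Since $\mathcal W_{\mathcal G}$ is aperiodic, Theorem 1 gives

$$\frac{p(\mathcal W_{\mathcal G})}{q(\mathcal G)}\le\frac{m-1}{c_\delta}\Big(1+2n^2\log\frac1\delta\Big)e^{-\Gamma/80}.\qquad\square$$

*Proof of Corollary 1.* Here $\Gamma=nI$, so the factor $Cn^2e^{-\Gamma/80}$ in (8) is less than one for large $n$. As $q\le p$, only Wielandt networks can minimize $p$ or $q$. They all have the same $p$ and the same $q$, because the signal structures coincide and the priors do not affect either event. By Theorem 1 and (6), both $-\log p(\mathcal W)$ and $-\log q(\mathcal W)$ equal $J(\mathcal W)+O(\log n)$.

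It remains to compute $J(\mathcal W)$. Fix $\check\theta$ and put

$$U_n=\sup_{a>0}\sum_{j=0}^{n-1}H(a\omega^j).$$

By Lemma 1, the supremum in (3) lies between $U_n/(\omega-1)$ and $\omega U_n/(\omega-1)$.

Strict concavity gives $k_1(v)/v\le k_1(2)/2<0$ for $v\ge2$. So $H$ is negative beyond some $v_0$, and we may restrict to $a\le v_0$ both in $U_n$ and in the definition of $c^*$. For such $a$, the functions $y\mapsto H(ae^y)$ are uniformly bounded and uniformly Lipschitz on $[0,1]$. Moreover, $n\log\omega=\log(1+\omega)=\log2+O(1/n)$. Comparing the Riemann sum with its integral gives

$$U_n\log\omega=\max_{a>0}\int_0^{\log2}H(ae^y)\,dy+O(1/n).$$

The supremum in (3) therefore equals

$$\frac{n^2}{(\log2)^2}\max_{a>0}\int_a^{2a}\frac{H(v)}v\,dv+O(n).$$

Minimizing over $\check\theta$ gives $J(\mathcal W)=c^*n^2+O(n)$. The upper bound on $c^*$ follows from $H\le I_1$. The lower bound follows by taking $a=1/2$ and using $H(v)\ge vI_1$ on $[0,1]$. □
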